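# Random Damped Rotations: Width-Optimal Position Encoding for Causal Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier Rotations, introduced with ClockRoPE, estimate a positive-definite attention modulation without bias by sampling the frequencies of a rotary position embedding (RoPE). This leaves open whether some other mechanism could realize the same attention pattern with a much narrower head. We prove that under a causal mask, and for mean-square logit error with an exponential recency weight, none can, provided the rotations are allowed to decay. For every relative attention pattern and every position encoding of width $D$, a damped rotary encoding of width $O(D)$ has no larger error. Width $2D$ already comes within a factor $2$ in squared error. The competitor may be absolute, learned, non-commutative or recurrent, and the constants are independent of the target, the feature dimension and the time horizon. The result follows from a universality theorem: every stationary random encoding can be replaced by random damped rotations of comparable width with the same mean and no larger variance. For scalar modulations we also prove a worst-case version in operator norm.

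## 1 Introduction

RoPE [1] rotates each query and key by an angle proportional to its position, so that logits depend only on the lag. Chen et al. [2] asked which attention patterns such rotations can express. They showed that for a normalized positive-definite $f$, frequencies drawn from the spectral measure of $f$ give an unbiased estimator of $f(s-t)\,\boldsymbol q^\top\boldsymbol k$. They applied this to daily and weekly routines in a generative recommender.

Unbiasedness does not measure cost. The dimension of the encoded keys determines the size of the cache, so one wants the best accuracy at a given width. It is not clear that rotations should provide it. An encoding can store different keys at different times, reset at block boundaries, or run several clocks at different rates. On a context of length $L$ it has on the order of $L$ times as many parameters as a rotary encoding. This freedom does help, even when the target depends only on the lag (§4.2).

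We show that it saves at most a constant factor in width. Our contributions are:

- **Optimality of damped rotations.** For every relative target, damped RoPE of width $C_0D$ is at least as accurate as every causal encoding of width $D$. At width $r\ge D$, its squared error is larger by a factor of at most $(r+1)/(r+1-D)$ (Theorem 3.1).
- **Random Damped Rotations.** Every stationary random encoding is dominated by a random rotary encoding of comparable width, with the same bias and no larger variance (Theorem 3.2). Positive definiteness is not needed.
- **A width law for attention modulation.** Up to constants, the width needed for $f(s-t)\,\boldsymbol q^\top\boldsymbol k$ is $d$ times the number of exponentials needed to approximate $f$ (Corollary 3.6). Appendix B proves an optimality theorem for worst-case inputs.

## 2 Related Work

### 2.1 RoPE and Its Generalizations

STRING [3] classifies the matrix encodings satisfying $R(s)^\top R(t)=R(t-s)$ and shows that they are RoPE in another basis. GRAPE [4] treats more general one-parameter groups, whose kernels are exponential polynomials [5]. These results assume exact translation invariance, which we do not require of the competitor. Rotation combined with decay is the xPos encoding [6]. Our claim concerns the optimality of that existing architecture.

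### 2.2 Time-Varying and Time-Invariant Systems

Causal encodings of bounded width are semiseparable matrices, or equivalently linear time-varying systems [7, 8]. In this language, we prove that time-varying reduced models of a time-invariant system save at most a constant factor in order, for the $H^2$ norm and any number of inputs and outputs. Algorithms for time-varying and periodic $H^2$ reduction appear in [9, 10], but we know of no such comparison.

Averaging over time shifts is the classical way to show that time variation does not help [11]. It gives no control on order, because an average of width-$D$ kernels can have arbitrarily large width.

### 2.3 Rational Approximation and Random Features

We use the Adamjan–Arov–Krein (AAK) theorem [12, 13] with a frequency weight. Weighted forms appear in [14], and their link to $H^2$ approximation in [15]. Our new step is to build the weight from the competitor's own fluctuations.

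Proposition 3.4 is a time-varying, dimension-free counterpart of a Bernstein inequality of Pekarskii for scalar rational functions [16]. Its proof uses the orthogonal realizations of [7] and a counting argument modeled on Peller's trace-class theorem [17]. The final sampling step is Maurey's method [18], as in random Fourier features [19].

## 3 Methodology

### 3.1 Motivation

Let $R(u)$ be the $d\times d$ random rotation of [2] at lag $u$. It is orthogonal with mean $f(u)I$, so

$$\mathbb E\|R(u)-f(u)I\|_F^2=d\,(1-f(u)^2).$$

For independent isotropic $\boldsymbol q,\boldsymbol k$ we have $\mathbb E(\boldsymbol q^\top X\boldsymbol k)^2=\|X\|_F^2$. Hence, wherever $f$ is small, the error is about as large as the unmodulated logit, whatever $d$ is. We therefore compare encodings by their mean-square error at a given width.

### 3.2 Encodings, Width and Error

A **causal kernel** is a family of real $d\times d$ matrices $K(s,t)$, indexed by integer positions and zero for $s<t$. It produces the logits $\boldsymbol q_s^\top K(s,t)\boldsymbol k_t$. Its **cut** at $c$ is the block matrix

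$$K^{[c]}=[K(s,t)]_{s\ge c\ge t}.$$

The **width** of a kernel on $\{0,\dots,L-1\}$ is the average rank of its $L$ cuts.

Any encoding $\boldsymbol q\mapsto A_s\boldsymbol q$, $\boldsymbol k\mapsto B_t\boldsymbol k$ into $\mathbb R^D$ has width at most $D$. So does any recurrence $K(s,t)=C_sA_s\cdots A_{t+1}B_t$ with $D$ states. No constant below depends on $d$, so one-hot features also cover nonlinear encodings of a finite vocabulary.

Fix a recency weight $0<\gamma\le1$. A **target** is a sequence $F(u)\in\mathbb R^{d\times d}$, $u\ge0$, with

$$\|F\|^2:=\sum_{u\ge0}\gamma^u\|F(u)\|_F^2<\infty .$$

We identify it with the kernel $F(s-t)$. When $\gamma<1$, every bounded sequence is a target, including the periodic priors of [2].

A **damped rotary kernel** of width $r$ has the form

$$G(u)=Q^\top\Lambda^uP,\qquad P,Q\in\mathbb R^{r\times d}.$$

Here $\Lambda$ is block diagonal. Each block is $\rho$ times a plane rotation, or a scalar $\pm\rho$, with its own rate $0<\rho<\gamma^{-1/2}$. For $\gamma<1$ this permits growth slower than the discount. The kernel is implemented by $\boldsymbol q\mapsto(\Lambda^\top)^sQ\boldsymbol q$ and $\boldsymbol k\mapsto\Lambda^{-t}P\boldsymbol k$. Let $\mathcal R_r$ be the set of such kernels of width at most $r$, and define

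$$\operatorname{Err}_L(K,F)=\frac1L\sum_{0\le t\le s<L}\gamma^{s-t}\|K(s,t)-F(s-t)\|_F^2,$$

$$\mathcal E^{\rm any}_D(F)=\liminf_{L\to\infty}\ \inf_{\operatorname{width}(K)\le D}\operatorname{Err}_L(K,F),\qquad \mathcal E^{\rm rot}_r(F)=\inf_{G\in\mathcal R_r}\|F-G\|^2 .$$

The competitor may be redesigned for each $L$. Clearly $\mathcal E^{\rm any}_D\le\mathcal E^{\rm rot}_D$. Our main result is the converse.

**Theorem 3.1 (Optimality of Damped Rotations).** *Let $C_0=43202$. For every $d$, $\gamma$, target $F$ and integers $r\ge D\ge1$,*

$$\mathcal E^{\rm rot}_{C_0D}(F)\le\mathcal E^{\rm any}_D(F),\qquad \mathcal E^{\rm rot}_{r}(F)\le\frac{r+1}{r+1-D}\,\mathcal E^{\rm any}_D(F).$$

### 3.3 Replacing Any Encoding by Random Damped Rotations

Chen et al. regard a random rotation as an estimator of its mean. We take the same view of an arbitrary encoding with a random time origin.

A random causal kernel on $\mathbb Z$ is **stationary** if its law is invariant under $(s,t)\mapsto(s+1,t+1)$. Its width is $\mathbb E\operatorname{rank}K^{[0]}$. We write

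$$\|K\|^2=\sum_u\gamma^u\,\mathbb E\|K(u,0)\|_F^2,\qquad \bar K(u)=\mathbb EK(u,0),\qquad \operatorname{Var}K=\|K-\bar K\|^2,$$

and always assume $\|K\|<\infty$. For every target,

$$\|K-F\|^2=\|\bar K-F\|^2+\operatorname{Var}K. \tag{1}$$

**Theorem 3.2 (Random Damped Rotation Estimator).** *Let $K$ be stationary, of width at most an integer $D$, with $\operatorname{Var}K>0$. For every integer $N\ge1$ there is a random $\hat G\in\mathcal R_{2D+2N}$ such that*

$$\mathbb E\hat G=\bar K,\qquad \mathbb E\|\hat G-\bar K\|^2\le 21600\,\frac DN\operatorname{Var}K .$$

Multiplication by $\gamma^{(s-t)/2}$ preserves cut ranks and multiplies all rotary rates by $\sqrt\gamma$. **We therefore take $\gamma=1$ in the rest of §3.3.**

Write $\Gamma_H=[H(a+b)]_{a,b\ge0}$ for the block Hankel operator of a sequence $H$. Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values and $\|\cdot\|_1$ for the nuclear norm. We use three classical facts.

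- **(F1) Matrix Fejér–Riesz** [20]. A matrix trigonometric polynomial with real coefficients that is positive definite on the unit circle equals $S^*S$ there, for a real matrix polynomial $S$ invertible on the closed disc.
- **(F2) AAK** [12, 13, 21]. If $\Gamma$ is a bounded real block Hankel operator of finite rank, there is another, $\Gamma'$, of rank at most $r$ with $\|\Gamma-\Gamma'\|_{\rm op}=\sigma_{r+1}(\Gamma)$.
- **(F3) Realization** [17, 22]. If $\Gamma_G$ is real, bounded and of rank at most $r$, then $G(u)=Q^\top A^uP$ for a real $r\times r$ matrix $A$ of spectral radius less than $1$.

An arbitrarily small perturbation of $A$ has distinct nonzero eigenvalues. Hence $G$ in (F3) is a limit of elements of $\mathcal R_r$, even in the norm $\sum_u\|G(u)\|_F$.

#### 3.3.1 Deterministic Frequencies

The first step shows that an encoding which is nearly translation invariant is nearly rotary.

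**Proposition 3.3 (Rotary Rounding).** *If $K$ is stationary of width at most $D$, and $r\ge D$, then*

$$\inf_{G\in\mathcal R_r}\|\bar K-G\|^2\le\frac{D}{r+1-D}\operatorname{Var}K .$$

*Proof.* **Truncation.** Partition $\mathbb Z$ into intervals of length $n$, with an independent uniform offset. Set $K(s,t)$ to zero unless $s$ and $t$ lie in the same interval. This preserves stationarity and does not increase cut ranks. The squared norm of the change is $\sum_u\min(u/n,1)\,\mathbb E\|K(u,0)\|_F^2$, which tends to zero. We may therefore assume that $K$ vanishes at all lags $u\ge n$.

**The weight.** Put $E=K-\bar K$, $\Gamma=\Gamma_{\bar K}$ and $\mathbf K=[K(a,-b)]_{a,b\ge0}$. Then $\mathbb E\mathbf K=\Gamma$ and $\mathbb E\operatorname{rank}\mathbf K\le D$. For $\eta>0$ and $x\in\ell_2(\mathbb N;\mathbb R^d)$, define

$$W(x)=\eta\|x\|^2+\mathbb E\sum_{s\in\mathbb Z}\Big\|\sum_{b\ge0}E(s,-b)x_b\Big\|^2 .$$

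The sum runs over all $s$, including negative ones. By stationarity, the matrix of $W$ is therefore block Toeplitz. It is also banded, and its symbol is at least $\eta I$. By (F1), $W(x)=\|Sx\|^2$ for a bounded invertible operator $S$ commuting with the forward shift.

Keeping only the terms with $s\ge0$ gives the first relation below. In the second, $e_1,\dots,e_d$ are the coordinate vectors at $b=0$.

$$\mathbb E\|(\mathbf K-\Gamma)x\|^2\le\|Sx\|^2,\qquad \sum_{l=1}^d\|Se_l\|^2=\eta d+\operatorname{Var}K. \tag{2}$$

**Rank forces variance.** Suppose a random $p\times p$ matrix $X$ has mean $I$ and expected rank at most $D$. Then

$$p=\mathbb E\operatorname{tr}X\le\mathbb E\big[\sqrt{\operatorname{rank}X}\,\|X\|_F\big]\le\sqrt{D\,\mathbb E\|X\|_F^2},$$

and so

$$\mathbb E\|X-I\|_F^2\ge p(p-D)/D. \tag{3}$$

Let $p=r+1$ and $\sigma=\sigma_p(\Gamma S^{-1})$. If $\sigma>0$, the singular value decomposition provides $x_1,\dots,x_p$ such that the vectors $y_j=\Gamma x_j$ are orthonormal and $\|Sx_j\|\le1/\sigma$. Apply (3) to $X_{ij}=\langle y_i,\mathbf Kx_j\rangle$. By Bessel's inequality and (2),

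$$\frac{p(p-D)}D\le\sum_j\mathbb E\|(\mathbf K-\Gamma)x_j\|^2\le\frac p{\sigma^2}.$$

Thus $\sigma^2\le D/(r+1-D)$, which also holds if $\sigma=0$.

**Rounding.** Hankel operators are those that intertwine the forward and backward shifts. Right multiplication by $S^{\pm1}$ therefore preserves them. By (F2), choose a Hankel operator $\Gamma'$ of rank at most $r$ with $\|\Gamma S^{-1}-\Gamma'\|_{\rm op}=\sigma$, and write $\Gamma'S=\Gamma_G$. The first block column of $\Gamma-\Gamma_G$ is $\bar K-G$. Hence

$$\|\bar K-G\|^2=\sum_l\|(\Gamma S^{-1}-\Gamma')Se_l\|^2\le\frac{D}{r+1-D}\,(\eta d+\operatorname{Var}K).$$

Apply (F3) and let $\eta\to0$. ∎

#### 3.3.2 Random Frequencies

To remove the remaining bias, we write the residual as a mixture of single damped rotations with controlled total mass. The next inequality plays the role that Bochner's theorem plays in [2]. For a target $R$, put

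$$\beta(R)=\sup_{|z|<1}\sqrt{1-|z|^2}\,\Big\|\sum_uR(u)z^u\Big\|_{\rm op}.$$

**Proposition 3.4 (Bernstein Inequality for Causal Encodings).** *If $K$ is stationary of width at most $D$, then for every target $R$,*

$$|\langle R,\bar K\rangle|\le36\sqrt{eD}\;\beta(R)\,\|K\| .$$

The proof is in Appendix A.1. Treating each dyadic range of lags separately would lose a logarithm of the horizon, and the proof is arranged to avoid that loss.

*Proof of Theorem 3.2.* Proposition 3.3 with $r=2D$ gives $G_0\in\mathcal R_{2D}$ with $\|\bar K-G_0\|^2\le\operatorname{Var}K$. The kernel $K-G_0$ is stationary and has width at most $3D$. By (1), its squared norm is at most $2\operatorname{Var}K$.

Consider the atoms

$$a(u)=\sqrt{1-|z|^2}\,\operatorname{Re}(z^uvw^\top),\qquad \tfrac1{10}\le|z|\le1,$$

where $v,w\in\mathbb C^d$ are unit vectors. Each atom has norm at most $1$. Each lies in $\mathcal R_2$, since multiplication by $z$ is a scaled plane rotation. The atom is zero when $|z|=1$.

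The parameter space is compact, and the atom depends weakly continuously on the parameters. So the set $\mathcal C$ of means $\int a\,d\nu$, over probability measures $\nu$ on that space, is convex and weakly compact. By the maximum principle on the disc $|z|\le1/10$,

$$\sup_a\langle R,a\rangle=\sup_{1/10\le|z|<1}\sqrt{1-|z|^2}\,\Big\|\sum_uR(u)z^u\Big\|_{\rm op}\ge\sqrt{0.99}\,\beta(R).$$

Since $36\sqrt{e/0.99}<60$, Proposition 3.4 applied to $K-G_0$ gives

$$\langle R,\bar K-G_0\rangle\le\lambda\sup_a\langle R,a\rangle\quad\text{for all }R,\qquad \lambda=60\sqrt{6D\operatorname{Var}K}. \tag{4}$$

By the separation theorem, $\bar K-G_0\in\lambda\mathcal C$, say $\bar K-G_0=\lambda\int a\,d\nu$. Draw $a_1,\dots,a_N$ independently from $\nu$ and set

$$\hat G=G_0+\frac\lambda N\sum_{j=1}^Na_j .$$

This kernel lies in $\mathcal R_{2D+2N}$, has mean $\bar K$, and has variance at most $\lambda^2/N$. ∎

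> **Algorithm 1: Random Damped Rotations**
>
> *Input:* a stationary encoding $K$ of width $D$ and a sample size $N$.
> 1. Factor the fluctuation form $W$ of $K$ as $S^*S$.
> 2. Take a rank-$2D$ Hankel approximation of $\Gamma_{\bar K}S^{-1}$, multiply it by $S$, and realize the result as $G_0$.
> 3. Write $\bar K-G_0=\lambda\int a\,d\nu$.
> 4. Sample $N$ atoms from $\nu$ and give each one feature pair, with weight $\lambda/N$.

### 3.4 From Finite Contexts to Stationary Encodings

We return to general $\gamma$.

**Lemma 3.5 (Random Time Origin).** *Let $K$ be a kernel on $\{0,\dots,L-1\}$ of width at most $D$, and let $1\le M\le L$ be an integer. There is a stationary $K^*$ of width at most $DL/M$ such that*

$$\|K^*-F\|^2\le\frac LM\operatorname{Err}_L(K,F)+\sum_u\pi_u\gamma^u\|F(u)\|_F^2,$$

*where $\pi_u=\#\{0\le j<M:j+u\ge L\}/M$.*

*Proof.* Set the columns $t\ge M$ of $K$ to zero and extend by zero to $\mathbb Z$, obtaining $K^\circ$. For $\tau$ uniform on $\{0,\dots,M-1\}$, put

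$$K^*(s,t)=\sum_{b\in\mathbb Z}K^\circ(s-\tau-bM,\ t-\tau-bM).$$

This kernel is stationary. By subadditivity of rank, its width is at most $M^{-1}\sum_c\operatorname{rank}K^{[c]}$. For a uniform $j\in\{0,\dots,M-1\}$, the entry $K^*(u,0)$ equals $K(j+u,j)$ if $j+u<L$, and zero otherwise. Summing the squared errors proves the bound. ∎

*Proof of Theorem 3.1.* First let $K$ be stationary of width at most $D$. Proposition 3.3, Cauchy–Schwarz and (1) give

$$\mathcal E_r^{\rm rot}(F)\le\Big(\|\bar K-F\|+\sqrt{\tfrac{D}{r+1-D}\operatorname{Var}K}\Big)^2\le\frac{r+1}{r+1-D}\|K-F\|^2. \tag{5}$$

If $\operatorname{Var}K>0$, Theorem 3.2 with $N=21600D$ gives

$$\mathcal E^{\rm rot}_{C_0D}(F)\le\mathbb E\|\hat G-F\|^2\le\|\bar K-F\|^2+\operatorname{Var}K=\|K-F\|^2. \tag{6}$$

If $\operatorname{Var}K=0$, the same conclusion follows from the first inequality in (5).

Now apply (5) and (6) to the kernel of Lemma 3.5 with $M=L$. Then $\pi_u=\min(u/L,1)$. The additive term is independent of $K$ and tends to zero as $L\to\infty$, by dominated convergence. ∎

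### 3.5 Application to Attention Modulation

For the targets $F=fI_d$ of [2], one might hope to save width by mixing the $d$ features. This too gains only a constant factor. Below, $\mathcal E^{\rm rot}_m(f)$ refers to the scalar problem $d=1$.

**Corollary 3.6 (Width Law).** *For every scalar target $f$ and integers $m,d\ge1$,*

$$d\,\mathcal E^{\rm rot}_{C_0m}(f)\le\mathcal E^{\rm any}_{md}(fI_d)\le d\,\mathcal E^{\rm rot}_m(f).$$

The proof is in Appendix A.2. Let $n_f$ be the least $m$ with $\mathcal E_m^{\rm rot}(f)\le\epsilon^2$, and let $D^*$ be the least integer $D$ with $\mathcal E_D^{\rm any}(fI_d)\le d\epsilon^2$. Then

$$d\,(n_f/C_0-1)\le D^*\le d\,n_f .$$

The cost of a modulation is thus governed by rational approximation of the single function $\sum_uf(u)z^u$.

The method also applies to a competitor that is accurate only on one finite context.

**Corollary 3.7 (Finite Context).** *Suppose $\|F(u)\|_F\le1$ for all $u$, and let $0<\epsilon<1$. Suppose a kernel of width at most an integer $D$ satisfies $\|K(s,t)-F(s-t)\|_F\le\epsilon$ for $0\le t\le s<L$. Then for every integer $1\le n\le L/(4\log(1/\epsilon))$ there is $G\in\mathcal R_{4D}$, defined with $\gamma=e^{-1/n}$, such that*

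$$\frac1n\sum_{u<n}\|G(u)-F(u)\|_F^2\le(6\epsilon)^2 .$$

*Proof.* Use Lemma 3.5 with $M=\lceil L/2\rceil$. Then $K^*$ has width at most $2D$, and $\pi_u=0$ for $u\le L/2$. Hence

$$\|K^*-F\|^2\le\frac{2\epsilon^2+\gamma^{L/2}}{1-\gamma}\le6n\epsilon^2 .$$

By (5), some $G\in\mathcal R_{4D}$ has $\|G-F\|^2\le12n\epsilon^2$. Finally, $\gamma^u\ge1/e$ for $u<n$, and $12e<36$. ∎

## 4 Examples

Three examples address the following questions:

1. Is the decay necessary?
2. Is the extra width necessary?
3. Can the rate in Theorem 3.2 be improved?

### 4.1 Removing the Decay

Take $d=1$, $\gamma<1$ and the Laplace modulation $f(u)=\alpha^u$ with $0<\alpha<1$. One damped coordinate realizes it exactly. In contrast, every undamped rotary kernel $G$ of width $r$ satisfies

$$\|f-G\|\ge\left(\frac{\sqrt\gamma\,(1-\alpha)}{1-\alpha\gamma}\right)^{r}\|f\| .$$

To see this, multiply by $\gamma^{u/2}$. Then $f$ becomes $x^u$ with $x=\alpha\sqrt\gamma$, and $G$ becomes a combination of $r$ sequences $z_j^u$ with $|z_j|=\sqrt\gamma$. Let $B$ be the Blaschke product with zeros $z_j$. The Taylor coefficients of $B(z)\sqrt{1-x^2}/(1-xz)$ form a unit vector, whose bilinear pairing with $f-G$ is $B(x)\|f\|$. Each factor of $B(x)$ has modulus at least $(\sqrt\gamma-x)/(1-x\sqrt\gamma)$.

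At any fixed width, the best relative error of pure rotations therefore tends to $1$ as $\gamma\to1$.

### 4.2 Keeping the Same Width

Take $d=1$, $\gamma=1$ and the previous-token pattern $f(u)=\mathbf 1[u=1]$. Let $K(t+1,t)=1$ for even $t$, with all other entries zero. Each cut has at most one nonzero entry, so $\mathcal E_1^{\rm any}(f)\le1/2$. On the other hand,

$$\mathcal E_1^{\rm rot}(f)=\inf_{0<\rho<1}\big(1-\rho^2(1-\rho^2)\big)=3/4 .$$

So Theorem 3.1 is false with $C_0=1$.

### 4.3 The Variance Rate

Let $\Pi$ be a uniformly random coordinate projection of rank $D<d$. Put $K(s,s)=(d/D)\Pi$, with all other blocks zero. This kernel has width $D$ and variance $d(d-D)/D$.

Any unbiased $\hat G\in\mathcal R_r$ has $\operatorname{rank}\hat G(0)\le r$. By (3), its variance is at least $d(d-r)/r$. The ratio of this bound to $\operatorname{Var}K$ tends to $D/r$ as $d\to\infty$. Hence the rate in Theorem 3.2 is optimal up to a constant for $N\ge D$.

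## 5 Conclusion

For relative attention patterns under a causal mask, RoPE with decay is as width-efficient as any position encoding, up to an absolute constant. The sampling idea of ClockRoPE becomes universal once it is combined with decay and a deterministic set of frequencies.

The constant $C_0$ is not optimized, and the factor-$2$ bound at width $2D$ is the one relevant at practical sizes. The results concern approximation and make no claim about training. They do not cover kernels that depend on the intervening tokens. Whether constant-factor optimality holds for power-law recency weights, or for the maximum error over lags, remains open.

## A Proofs

### A.1 Proof of Proposition 3.4

We first prove a deterministic inequality.

**Lemma A.1.** *Let $K$ and $R$ be causal kernels on $\{0,\dots,n-1\}$, and let $\Sigma=\sum_c\operatorname{rank}K^{[c]}$. Suppose that, for every $\ell$, each principal submatrix of $R$ on $\ell$ consecutive positions has operator norm at most $\sqrt\ell$. Then*

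$$|\operatorname{tr}(R^\top K)|\le36\sqrt\Sigma\,\|K\|_F .$$

*Proof.* We use the same letter for a subspace of $(\mathbb R^d)^n$ and its orthogonal projection. A set of indices as a subscript denotes a direct sum. Subspaces with indices out of range are zero.

**Step 1: two decompositions.** Let $U_t$ be the coordinate subspace of position $t$, and let $V_c\subseteq U_{\le c}$ be the row space of $K^{[c]}$. Deleting position $c$ from a row of $K^{[c]}$ leaves a row of $K^{[c-1]}$. Thus $V_c\subseteq V_{c-1}\oplus U_c$. Define

$$Y_c=(V_{c-1}\oplus U_c)\ominus V_c,\qquad 0\le c\le n .$$

This is the information forgotten at time $c$. By induction, $U_{\le c}=Y_0\oplus\dots\oplus Y_c\oplus V_c$. So the $Y_c$ form an orthogonal decomposition of the whole space, and

$$V_c=U_{\le c}Y_{>c}. \tag{7}$$

Taking squared Frobenius norms and summing over $c$ gives

$$\sum_{t<p}(p-t)\,\|U_tY_p\|_F^2=\Sigma. \tag{8}$$

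The rows of $K$ at position $s$ lie in $V_s$, so $U_sK=U_sKV_s$. Causality of $R$ and (7) give $U_sRV_s=U_sRY_{>s}$. By Cauchy–Schwarz,

$$|\operatorname{tr}(R^\top K)|^2\le\|K\|_F^2\sum_{s<p}\|U_sRY_p\|_F^2. \tag{9}$$

It remains to bound the last sum by $36^2\Sigma$.

**Step 2: dyadic levels.** Put $\Delta_i(t,p)=\lfloor p/2^i\rfloor-\lfloor t/2^i\rfloor$. For $t\le p$ this is nonincreasing in $i$. The *level* of a pair $t<p$ is the least $i\ge0$ with $\Delta_i(t,p)\le1$. Define

$$\Theta_i=\sum_{(t,p)\text{ of level }i}U_tY_p,\qquad R_i=\sum_{\substack{t\le s\\ \Delta_i(t,s)\le1}}U_sRU_t,\qquad Z=\sum_iR_i\Theta_i .$$

Fix $s<p$. Both $U_sZY_p$ and $U_sRY_p$ expand as sums over $t\le s$. If $(t,p)$ has level $i$, then $\Delta_i(t,s)\le1$, so $U_sR_iU_t=U_sRU_t$. Hence $U_sZY_p=U_sRY_p$, and the sum in (9) is at most $\|Z\|_F^2$.

In blocks of $2^i$ positions, $R_i$ consists of a diagonal and one subdiagonal. The hypothesis on $R$ gives

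$$\|R_i\|_{\rm op}\le(1+\sqrt2)\,2^{i/2}. \tag{10}$$

**Step 3: bounds on $\Theta_i$.** For $x>0$ let $\mu(x)=\sum_{p-t\ge x}\|U_tY_p\|_F^2$. We claim that

$$\|\Theta_i\|_{\rm op}\le2,\qquad\|\Theta_i\|_1\le2\mu(2^{i-2}). \tag{11}$$

Let $i\ge1$ and $\ell=2^{i-1}$. A pair of level $i$ has $\Delta_{i-1}\in\{2,3\}$. These pairs form a disjoint union of rectangles $J\times J'$, where $J=[a,a+\ell)$ is dyadic and $J'$ is $J+2\ell$ or $J+3\ell$. For each of the two offsets, the intervals $J$ are disjoint, and so are the intervals $J'$. Each offset thus contributes an operator $\sum U_JY_{J'}$ of norm at most $1$.

For one rectangle, take $c=a+\ell-1+\lceil\ell/2\rceil$, so that $\max J\le c<\min J'$. By (7), $U_JY_{J'}=(U_JV_c)(V_cY_{J'})$. Therefore

$$\|U_JY_{J'}\|_1\le\|U_JV_c\|_F\,\|V_cY_{J'}\|_F\le\tfrac12\big(\|U_JY_{>c}\|_F^2+\|U_{\le c}Y_{J'}\|_F^2\big).$$

Every pair $(t,p)$ appearing on the right has $p-t>\ell/2$. By disjointness, the sum over the rectangles of one offset is at most $\mu(\ell/2)$. This proves (11) for $i\ge1$.

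For $i=0$ the rectangles are $\{t\}\times\{t+1\}$. The same argument with $c=t$ gives operator norm at most $1$ and nuclear norm at most $\mu(1)$.

**Step 4: summation.** By (8),

$$\sum_i2^i\mu(2^{i-2})=\sum_{t<p}\|U_tY_p\|_F^2\sum_{i:\,2^i\le4(p-t)}2^i\le8\Sigma .$$

Expand $\|Z\|_F^2$, using the nuclear norm on the factor of higher level. By (10) and (11),

$$\begin{aligned}\|Z\|_F^2&\le2\sum_i\sum_{j\le i}\|\Theta_j\|_{\rm op}\|R_j\|_{\rm op}\|R_i\|_{\rm op}\|\Theta_i\|_1\\ &\le\frac{8(1+\sqrt2)^2}{1-2^{-1/2}}\sum_i2^i\mu(2^{i-2})\le1274\,\Sigma\le36^2\Sigma .\qquad∎\end{aligned}$$

*Proof of Proposition 3.4.* Let $T$ be the block Toeplitz matrix $[R(s-t)]$ on $\ell\ge2$ consecutive positions, and let $\rho^2=1-1/\ell$. Conjugating $T$ by $\operatorname{diag}(\rho^s)$ gives a section of the multiplication operator with symbol $\sum_uR(u)\rho^uz^u$. Hence

$$\|T\|_{\rm op}\le\frac{\rho^{-(\ell-1)}\beta(R)}{\sqrt{1-\rho^2}}\le\sqrt{e\ell}\,\beta(R).$$

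For $\ell=1$ the same bound follows from $\|R(0)\|_{\rm op}\le\beta(R)$.

Apply Lemma A.1 to the restrictions of $K$ and $R$ to $\{0,\dots,n-1\}$, after rescaling $R$. The restriction $K_n$ has $\mathbb E\Sigma\le nD$ and $\mathbb E\|K_n\|_F^2\le n\|K\|^2$. Taking expectations, applying Cauchy–Schwarz and dividing by $n$ gives

$$\Big|\sum_{u<n}\Big(1-\frac un\Big)\operatorname{tr}\big(R(u)^\top\bar K(u)\big)\Big|\le36\sqrt{eD}\,\beta(R)\|K\| .$$

Let $n\to\infty$. ∎

### A.2 Proof of Corollary 3.6

For the right inequality, use $gI_d$ with $g$ a scalar rotary kernel of width $m$.

For the left, rescale to $\gamma=1$. By Lemma 3.5, it suffices to prove $d\,\mathcal E^{\rm rot}_{C_0m}(f)\le\|K-fI_d\|^2$ for every stationary $K$ of width at most $D=md$.

Replace every $K(s,t)$ by $O^\top K(s,t)O$, using one independent Haar orthogonal matrix $O$. This preserves width and error. Now $\bar K=hI_d$ for a scalar sequence $h$.

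In the proof of Proposition 3.3, all blocks of $W$ are then multiples of $I_d$, and $S$ may be taken scalar. Thus $\Gamma S^{-1}=\Gamma_0\otimes I_d$ with $\Gamma_0$ a scalar Hankel operator, and

$$\sigma_{2m+1}(\Gamma_0)=\sigma_{2D+1}(\Gamma S^{-1}).$$

Applying (F2) to $\Gamma_0$ shows that Proposition 3.3 with $r=2D$ holds with approximants $g_0I_d$, where $g_0$ is scalar of width $2m$. If $\operatorname{Var}K=0$, this finishes the proof.

Otherwise take $G_0=g_0I_d$ in (4), and test it on $R=\varphi I_d$. For such $R$ the supremum in (4) equals the supremum of $\langle\varphi,a\rangle$ over scalar atoms. Hence $h-g_0$ is $\lambda/d$ times a mean of scalar atoms.

Sampling $N=21600m$ of these atoms gives a scalar $\hat g$ of width $C_0m$, with mean $h$ and variance at most $\lambda^2/(d^2N)=\operatorname{Var}K/d$. Therefore

$$d\,\mathbb E\|\hat g-f\|^2\le d\|h-f\|^2+\operatorname{Var}K=\|K-fI_d\|^2.\qquad∎$$

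## B Can the Error Be Controlled for Worst-Case Inputs?

For scalar modulations it can. Take $\gamma=1$ and write $T_f=[f(s-t)]_{s\ge t\ge0}$. Its operator norm is $\sup_{|z|<1}|\sum_uf(u)z^u|$.

We use Pekarskii's direct theorem [23]. If $\phi$ is analytic in the disc and $\phi'\in H^1$, then for every $n\ge0$ there is a rational $\psi$ of degree at most $n$, with no poles in the closed disc, such that

$$\|\phi-\psi\|_\infty\le C_P\|\phi'\|_{H^1}/(n+1),$$

where $C_P$ is absolute.

**Theorem B.1 (Optimality in Operator Norm).** *Let $f\in\ell_1$ and $\epsilon>0$. Let $K$ be a causal kernel on $\{0,1,\dots\}$ whose cuts all have rank at most $D$, with $\|K-T_f\otimes I_d\|_{\rm op}\le\epsilon$. For every $0<\delta\le1$ there is a scalar damped rotary kernel $g$ such that $gI_d$ has width at most $CD/\delta$ and*

$$\|T_f-T_g\|_{\rm op}\le(1+\delta)\epsilon .$$

*The constant $C$ is absolute.*

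*Proof.* Truncating $f$, and perturbing a realization as after (F3), change the operators by arbitrarily little. So it suffices to treat finitely supported $f$, and to find a real $g$ with a bounded Hankel operator of rank at most $CD/(d\delta)$ and error at most $(1+\delta/2)\epsilon$.

**Averaging the error.** Put $E=K-T_f\otimes I_d$. By a diagonal argument, the limits

$$e(u)=\lim_L\frac1{Ld}\sum_{c<L}\operatorname{tr}E(c+u,c)$$

all exist along one sequence of $L$. The blocks of $E$ are bounded, so a fixed shift of $c$ does not affect these limits. Each finite section of $T_e$ is a limit of averages of submatrices of $E$. Hence $\|T_e\|_{\rm op}\le\epsilon$.

**A first approximation.** Let $m=\lfloor D/d\rfloor$. Taking a cut at a large position shows that

$$\sigma_{m+1}(\Gamma_f)=\sigma_{D+1}(\Gamma_f\otimes I_d)\le\epsilon .$$

By (F2), there is a real $g_0$ of Hankel rank at most $m$ with $\|\Gamma_{f-g_0}\|_{\rm op}\le\epsilon$. Every cut of $K-T_{g_0}\otimes I_d$ has rank at most $2D$ and operator norm at most $2\epsilon$. Its nuclear norm is therefore at most $4D\epsilon$.

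Partial traces, submatrices and averages do not increase the nuclear norm. Applying them to finite sections, and dividing by $d$, shows that $h=f+e-g_0$ satisfies

$$\|\Gamma_h\|_1\le4D\epsilon/d .$$

**The residual.** Write a singular value decomposition $\Gamma_h=\sum_i\sigma_ix_iy_i^\top$, and identify sequences with their power series. Put $\phi(z)=z\,h(z)$. Summing along antidiagonals gives

$$\phi'(z)=\sum_u(u+1)h(u)z^u=\sum_i\sigma_ix_i(z)y_i(z).$$

So $\|\phi'\|_{H^1}\le4D\epsilon/d$. Take $\psi$ from Pekarskii's theorem and put $g_1=(\psi-\psi(0))/z$. By Kronecker's theorem, $g_1$ has Hankel rank at most $n$. Since $\phi(0)=0$,

$$\|h-g_1\|_\infty\le\frac{8C_PD\epsilon}{d(n+1)} .$$

Replace the coefficients of $g_1$ by their real parts. This at most doubles the rank, and it does not increase the error because $h$ is real.

Finally let $g=g_0+g_1$ and $n=\lfloor16C_PD/(d\delta)\rfloor$. Since $f-g=(h-g_1)-e$, the error is at most $(1+\delta/2)\epsilon$. The width of $gI_d$ is at most $d(m+2n)\le D+32C_PD/\delta$. ∎
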